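# Efficient Model-Based Compressive Sensing Is Equivalent to Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable recovery of a $k$-sparse signal in $\mathbb R^n$ takes $\Theta(k\log\frac nk)$ linear measurements. Model-based compressive sensing saves the logarithmic factor when the support comes from a small known family. Its decoders obtain this saving by projecting onto the family, exactly or approximately. Projections are intractable for some natural families, and it has been unclear what efficient recovery actually requires.

We show that it requires a *predictor*: an algorithm that receives a slightly corrupted support with one element erased and lists candidates for that element. Every efficient scheme with $m\ge k$ measurements, whatever its matrix, yields an efficient predictor of cost $O(m)$. Conversely, every predictor of cost $K\ge\max\{k,\log\frac nk\}$ yields a scheme with $O(K(\log\log\frac nk)^6)$ measurements and a per-signal $\ell_2$ guarantee. Its decoder runs in nearly linear time, apart from a few calls to the predictor.

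Our matrix is sparse and does not depend on the model. Hence a single random ensemble is nearly optimal among efficient schemes, for all models at once. For decoders that use the predictor as a black box, we prove that some doubly logarithmic loss is unavoidable and that matrices with the restricted isometry property cannot play this role.

**Keywords:** Model-based compressive sensing, model-projection, leave-one-out prediction, sparse matrices, oracle lower bounds.

## 1 Introduction

In compressive sensing, we estimate a signal $x\in\mathbb R^n$ from $y=Ax+e$, where $A$ has $m\ll n$ rows and $e$ is noise. For signals close to $k$-sparse, the optimal number of rows is $\Theta(k\log\frac nk)$ [GLPS12, PW11]. If the support lies in a known family $\mathbb M$, called a *structured sparsity model*, then $O(k+\log|\mathbb M|)$ rows suffice [BCDH10].

This smaller bound says nothing about running time. The original decoder needs an exact projection onto the model. Hegde, Indyk and Schmidt replaced it by two approximate projections, the *head* and *tail* approximations [HIS15a]. Combining these with a fast matrix, they recovered tree-sparse signals in nearly linear time for $k\le n^{1/2-\mu}$, $\mu>0$ [HIS14]. They identify the projection and the matrix as the two computational obstacles. Each leads to a question about general models.

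1. *Which models admit efficient recovery?* Projections give only a sufficient condition. When they are hard, a different matrix and decoder might still succeed.
2. *Is one matrix ensemble good for all such models?* Gaussian matrices serve every model if running time is ignored. An efficient decoder might need a matrix designed for its model.

In this paper, we answer both questions up to a power of $L\approx\log\log\frac nk$. The answer is the following task. Take a set of $s$ coordinates, nearly all from one allowed support, and erase a random element. Given the rest, a *predictor of cost $K$* lists at most $ke^{K/s}$ coordinates, and the list contains the erased one with probability at least $1/2$. The predictor sees no coefficient values and need not optimize anything. For tree-sparsity, breadth-first search is a predictor of cost $O(k+\log n)$.

**Our contributions** This paper contains three results:

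1. *Prediction is necessary* (Theorem 1). A scheme with $m$ rows gives a predictor of cost $O(m+k)$ that calls the decoder fewer than $n$ times. The matrix may depend on the model in any way.
2. *Prediction is sufficient* (Theorem 3). One sparse random matrix with $O(KL^6)$ rows works for every model that has a predictor of cost $K$. Decoding takes nearly linear time and $O(L^4)$ calls to the predictor.
3. *Limits of black-box use* (Theorem 4). With a predictor of cost $2k$, a model-independent matrix needs $\Omega(kL)$ rows. If its columns have bounded norm, as under the restricted isometry property (RIP), it needs $\Omega(k\log\frac nk)$ rows.

Thus, if any matrix permits efficient recovery from $m\ge\max\{k,\log\frac nk\}$ measurements, our fixed ensemble permits it from $O(mL^6)$. This covers models for which head approximation is hard. Table 1 compares the frameworks.

| Paper | Needed from the model | Matrix | Rows | Guarantee | Converse |
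|---|---|---|---|---|---|
| [BCDH10] | exact projection | model-RIP | $O(k+\log\lvert\mathbb M\rvert)$ | uniform, $\ell_2$ | none |
| [HIS14, HIS15a] | head and tail approximations | model-RIP | $O(k+\log\lvert\mathbb M\rvert)$ | uniform, $\ell_2$ | none |
| [BBC14] | exact projection | sparse | $O(k\frac{\log n}{\log\log n})$ for trees | uniform, $\ell_1$ | none |
| This paper | predictor of cost $K$ | sparse | $O(KL^6)$ | per signal, $\ell_2$ | Theorem 1 |

**Table 1.** Frameworks for efficient model-based recovery. A uniform guarantee holds for all signals and noise vectors simultaneously. A per-signal guarantee holds with probability $9/10$ for each fixed signal and noise vector.

Our schemes have the per-signal guarantee and receive an upper bound on the noise. For models with fast projections, the earlier schemes use fewer rows and have the stronger, uniform guarantee. Theorem 4 shows that uniformity cannot be obtained from a black-box predictor. We do not determine the best exponent of $L$.

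**Our techniques** The two directions use the following ideas:

1. To predict, we measure the incomplete support, add Gaussian noise, and record the decoder's false positives. The noise nearly hides whether the erased element was measured. The decoder usually reports that element when it is present, so it must sometimes report it when it is absent.
2. To recover, we spend many measurements on each of a few randomly sampled coefficients. The predictor uses them to shrink the set of candidates. A larger sample can then be identified with fewer measurements per coefficient, and so on. Exchangeability of the samples turns the guarantee for one erased element into a guarantee for coefficients that were never sampled.

**Related work** Approximate projections are known for trees [HIS14, BIS17], graphs [HIS15b] and overlapping groups [JRD16, BKS19]. Denoisers have also been used in their place [MMB16]. These works give sufficient conditions, and we know of no earlier condition that is also necessary for arbitrary matrices. The difficulty of head approximation for submatrices is discussed in [FGJR20]. For sparse low-rank matrices, specially designed measurements avoid a hard projection [BR16].

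Several of our ingredients are standard. Isolating coefficients in random buckets over several passes follows [GLPS12], and our random scalings are a variant of precision sampling [AKO11]. Gaussian noise underlies the lower bounds of [PW11]. The leave-one-out argument goes back to [HLW94], and repeated prediction on what remains is a form of boosting [Sch90]. Starting from a heavily measured part of the signal resembles seeded compressive sensing [KMSSZ12] and power allocation for superposition codes [JB14].

## 2 Preliminaries

**Structured sparsity** A model $\mathbb M$ is a family of subsets of $[n]$ of size at most $k$. We write $x_\Omega$ for $x$ with the entries outside $\Omega$ set to zero, $1_S$ for the indicator vector of $S$, and $a_i$ for column $i$ of $A$. All norms are Euclidean. We count real arithmetic operations and put

$$\ell=\max\{2,\ln(n/k)\},\qquad L=\lceil\log_2\ell\rceil+1 .$$

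**Recovery schemes** Let $C\ge1$. An *$(m,C)$-scheme* for $\mathbb M$ consists of a random $A\in\mathbb R^{m\times n}$ with $\mathbb E\|a_i\|^2\le1$ for all $i$, and a randomized decoder that maps $(A,Ax+e,\eta)$ to $\hat x$. For all fixed $x,e$, $\eta>0$ and $\Omega\in\mathbb M$ with

$$\|x-x_\Omega\|^2+\|e\|^2\le\eta^2, \tag{1}$$

we require $\|x-\hat x\|\le C\eta$ with probability at least $9/10$. The scheme is *efficient* if sampling $A$ and decoding take expected time polynomial in $n$ and $\log(2+\|y\|/\eta)$.

This covers the uniform guarantee of [BCDH10, HIS14]. Indeed, after normalizing the columns and giving them random signs, $\mathbb E\|A(x-x_\Omega)\|^2\le\|x-x_\Omega\|^2$. So the part of $x$ outside the model can be treated as noise.

**Predictors** Let $0<\varepsilon\le1/2$. A *$(K,\varepsilon)$-predictor* for $\mathbb M$ is a randomized map $\mathsf P$ from subsets of $[n]$ to subsets of $[n]$ with two properties:

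- For every $S$, we have $|\mathsf P(S)|\le k\exp(K/(|S|+1))$.
- If $|X\setminus\Omega|\le\varepsilon|X|$ for some $\Omega\in\mathbb M$, then $\sum_{i\in X}\Pr[i\in\mathsf P(X\setminus\{i\})]\ge|X|/2$.

The second property concerns only sets of size at most $2k$, so a predictor may return $\emptyset$ when $|S|\ge2k$.

**Two elementary facts** We use these in Section 3 and in the lower bounds.

**Lemma 1.** *Let $g\sim N(0,\sigma^2I_m)$, $z,a\in\mathbb R^m$ and $\phi:\mathbb R^m\to[0,1]$. Then $(\mathbb E\,\phi(z+a+g))^2\le e^{\|a\|^2/\sigma^2}\,\mathbb E\,\phi(z+g)$.*

*Proof.* The likelihood ratio has second moment $e^{\|a\|^2/\sigma^2}$. Apply Cauchy–Schwarz and $\phi^2\le\phi$. □

**Lemma 2.** *The indices of the $|X|$ largest entries of $\hat x$ miss at most $2\|\hat x-1_X\|^2$ elements of $X$.*

*Proof.* Pair each missed $i\in X$ with a distinct selected $j\notin X$. Since $\hat x_j\ge\hat x_i$, we have $(1-\hat x_i)^2+\hat x_j^2\ge1/2$. □

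## 3 From recovery to prediction

Algorithm 1 turns an arbitrary $(m,C)$-scheme into a predictor.

**Algorithm 1** (Predict) A predictor from a recovery scheme

```
1: function Predict(S)
2:     s ← |S| + 1,   η² ← s/(40C²),   σ² ← η²/(40m),   R ← ⌈50 exp(5/σ²)⌉
3:     if s > 2k then return ∅
4:     if sR ≥ n then return [n]
5:     for j ← 1, ..., R do
6:         Draw A and g ~ N(0, σ²I) afresh.
7:         D_j ← indices of the s largest entries of Decode(A, A·1_S + g, η)
8:     return D_1 ∪ ... ∪ D_R
```

**Theorem 1.** *Predict is a $(K,\varepsilon)$-predictor with $K=8000C^2m+10k$ and $\varepsilon=1/(80C^2)$. It calls the decoder fewer than $n$ times.*

*Proof.* Let $s\le2k$ and $\gamma=5/\sigma^2=8000C^2m/s$. The output has size at most $sR\le102ke^\gamma\le ke^{5+\gamma}\le ke^{K/s}$. The loop runs only if $R<n$.

Now let $|X|=s$ and $|X\setminus\Omega|\le\varepsilon s=\eta^2/2$. Let $D$ be the set that line 7 would compute from $A1_X+g$. By Markov's inequality, $\|g\|^2\le\eta^2/2$ with probability at least $19/20$, and then (1) holds for $x=1_X$. If the decoder also succeeds, $D$ misses at most $2C^2\eta^2=s/20$ elements of $X$ by Lemma 2. Therefore

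$$\mathbb E|X\setminus D|\le\left(\tfrac1{20}+\tfrac1{10}+\tfrac1{20}\right)s=\tfrac s5 .$$

Hence at least $2s/3$ elements $i\in X$ satisfy $\Pr[i\in D]\ge2/5$. Each of them has $\Pr[i\in D\text{ and }\|a_i\|^2\le5]\ge1/5$.

Fix such an $i$ and take $S=X\setminus\{i\}$. This changes the measurements by $a_i$. Apply Lemma 1 for each $A$ with $\|a_i\|^2\le5$, and average over $A$ using Jensen's inequality. We get $\Pr[i\in D_j]\ge e^{-\gamma}/25$. So the output contains $i$ with probability at least $1-e^{-2}>3/4$. Summing over these $i$ gives at least $s/2$. □

Applied to the information-theoretic scheme of [BCDH10], Theorem 1 shows that every model has a possibly inefficient predictor of cost $O(k+\log|\mathbb M|)$.

## 4 From prediction to recovery

Fix a $(K,\varepsilon)$-predictor with $\max\{k,\ell\}\le K\le n$, and fix $x,e,\eta,\Omega$ satisfying (1). Hidden constants may depend on $\varepsilon$. We will find a small set $Q$ that contains all but $O(K/\ell)$ of the coordinates that matter. The remaining ones can be recovered without a model.

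### 4.1 Sampling large coefficients

Put $c_0=10^{-6}$ and $c_1=10^{-5}$. For $u\ge1$ and an integer $r$, let $\rho=c_0/u$. A *$(u,r)$-bucket* is a matrix $G\operatorname{diag}(\xi)$, where $G\in\mathbb R^{2r\times n}$ is standard Gaussian and the $\xi_i\ge0$ are independent with

$$\Pr[\xi_i=0]=1-\rho,\qquad \Pr[\xi_i^2\ge a]=\rho/a^2\quad\text{for }a\ge1 .$$

Note that $\mathbb E\xi_i^2=2\rho$. For a threshold $\theta>0$, define the weights

$$w_i=\min\{1,x_i^4/\theta^2\},\qquad w(Y)=\sum_{i\in Y}w_i .$$

The next lemma says that a bucket samples from a candidate set $U$ roughly in proportion to $w$, while ignoring a known set $Q$. We prove it in Appendix A.

**Lemma 3.** *There is a procedure that receives $G$, $\xi$, $\theta$, disjoint sets $Q,U$, and $G\operatorname{diag}(\xi)x+f$, and outputs $Z\in U\cup\{\perp\}$ with the following guarantees. Here $f$ is independent of $(G,\xi)$, and $\delta=4(1+\rho|U|)e^{-c_1r}$.*

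*(i) For every fixed $f$ and $Y\subseteq U$, we have $\Pr[Z\in Y]\le81\rho\,w(Y)+\delta$.*

*(ii) Suppose that $\mathbb E\|f\|^2\le8c_0r\theta$, $\rho|Q|\le r/10$, $\delta\le1/10$, and*

$$\sum_{i\notin Q}\min\{x_i^2,\theta\}\le3u\theta. \tag{2}$$

*Then $\Pr[Z=i]\ge\rho w_i/2$ for all $i\in U$.*

Our first matrix $A_1$ consists of independent buckets, whose parameters are listed in Section 4.3. Let $m_1$ be twice their total number of rows. We divide each bucket by $\sqrt{2\rho m_1}$, append $m_1/2$ zero rows, and permute all rows uniformly at random. Every column then has expected squared norm $1/2$.

The decoder uses each bucket once. By the *history* we mean the buckets used so far, their row positions, and the predictor's coins so far. Given the history, each row of an unused bucket is uniform over at least $m_1/2$ positions. After undoing the scaling, its noise therefore satisfies

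$$\mathbb E\|f\|^2\le2r\cdot2\rho m_1\cdot\frac{2\eta^2}{m_1}=8r\rho\eta^2\le8c_0r\theta\qquad\text{whenever }\eta^2\le u\theta. \tag{3}$$

Moreover, unused buckets with equal parameters are exchangeable, together with their noise.

### 4.2 Shrinking a candidate set

For $s\ge1$, let $\mathsf P_s(S)=\mathsf P(S)$ if $|S|+1\ge s$, and $\mathsf P_s(S)=\emptyset$ otherwise. Then $|\mathsf P_s(S)|\le ke^{K/s}$, and *every* set $X$ satisfies

$$\sum_{i\in X}\Pr[i\in\mathsf P_s(X\setminus\{i\})]\ge\frac12\left(|X|-s-\frac{|X\setminus\Omega|}{\varepsilon}\right). \tag{4}$$

Indeed, the right side is positive only when $|X|\ge s$ and the predictor's guarantee applies.

**Lemma 4.** *Condition on a history that determines $\theta,Q,U$. Assume (2), $\eta^2\le u\theta$, $\rho|Q|\le r/10$ and $\delta\le c_0\varepsilon/(32L^2)$. Decode $B=\lceil16L^2s/c_0\rceil$ unused $(u,r)$-buckets. Let $S$ be the set of coordinates output by the first $B-1$, and let $Y=(S\cup\mathsf P_s(S))\cap U$. Then $|Y|\le B+ke^{K/s}$ and*

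$$\mathbb E\,w(Y)\ge\frac1{324}\left(w(U)-\frac{162}{\varepsilon}\,w(U\setminus\Omega)-\frac u{4L^2}\right).$$

*Proof.* The size bound is immediate. Let $Z_1,\dots,Z_B$ be the outputs and $X$ the set of coordinates among them. Let $M$ count the outputs in $U$, and $M'$ those in $U\setminus\Omega$. Write $S_b$ for the set of coordinates output by the buckets other than $b$. Call $b$ *predicted* if $Z_b\in S_b\cup\mathsf P_s(S_b)$.

If a coordinate is output more than once, all its buckets are predicted. If $i$ is output only by $b$, then $S_b=X\setminus\{i\}$. So, given the outputs, the expected number of predicted buckets is at least $M-|X|$ plus the left side of (4). By exchangeability,

$$B\Pr[Z_B\in Y]\ge\tfrac12\left(\mathbb EM-s-\mathbb EM'/\varepsilon\right).$$

Lemma 3 and (3) give $\mathbb EM\ge B\rho\,w(U)/2$ and $\mathbb EM'\le B(81\rho\,w(U\setminus\Omega)+\delta)$.

Next, condition on the row permutation, the first $B-1$ buckets and the predictor's coins. This fixes $Y$ and the noise in the last bucket. Hence $\Pr[Z_B\in Y]\le81\rho\,\mathbb Ew(Y)+\delta$ by Lemma 3(i). Combining the bounds,

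$$324\,\mathbb Ew(Y)\ge w(U)-\frac{162}\varepsilon w(U\setminus\Omega)-\frac{2s}{B\rho}-\frac{4\delta}\rho\left(1+\frac1{2\varepsilon}\right).$$

Each of the last two terms is at most $u/(8L^2)$. □

### 4.3 Finding the support

Let $\beta=324/\varepsilon$, $\Gamma=4\beta+1$ and $T=L-1$, so that $\ell\le2^T<2\ell$. For $0\le t\le T$, put

$$u_t=K2^{-t},\qquad \theta_t=\Gamma\eta^2/u_t .$$

We make passes $t=0,\dots,T-1$. In pass $t$, we use $u=u_t\ge1$, $\theta=\theta_t$ and $\rho=c_0/u$. Let $\lambda_j=2^{t+j}L$, and let $J\le L$ be the least $j\ge0$ with $\lambda_j\ge\ell$. For a sufficiently large constant $c_2$, set

$$r_j=\lceil c_2\lambda_j\rceil\quad(0\le j\le J),\qquad s_j=K/\lambda_{j-1},\quad B_j=\lceil16L^2s_j/c_0\rceil\quad(1\le j\le J),$$

$$B_0=\lceil(2/\rho)\ln(300L^2)\rceil,\qquad R=\lceil648L\ln(300L^3)\rceil .$$

Note that $s_j\ge K/\ell\ge1$. For this pass, $A_1$ contains $RB_j$ buckets of type $(u,r_j)$ for each $j\ge1$, and $B_0$ buckets of type $(u,r_0)$. The matrix thus depends only on $n,k,K,\varepsilon$.

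Algorithm 2 keeps the coordinates outside $Q$ in levels $U_0,\dots,U_J$. Lower levels have fewer candidates, so they need fewer rows per sample.

**Algorithm 2** (FindSupport) Locating the large coefficients

```
1: function FindSupport(y, η)
2:     Q ← ∅
3:     for t ← 0, ..., T−1 do                                    ▷ One pass
4:         U_J ← [n] \ Q,   U_j ← ∅ for j < J
5:         repeat R times                                        ▷ One round
6:             for j ← 1, ..., J do
7:                 Y_j ← the set Y of Lemma 4 for U = U_j, r = r_j, s = s_j
8:             For all j ≥ 1, move Y_j from U_j to U_{j−1}.
9:         Decode B_0 unused (u, r_0)-buckets with θ, Q and U_0.
10:        Add all coordinates output in line 9 to Q.
11:    return Q
```

**Theorem 2.** *The matrix $A_1$ has $O(KL^5\log L)$ rows, and FindSupport returns a set $Q$ of size $O(K\log L)$. With probability at least $0.96$, there is a set $H$ with $|H|\le3K/\ell$ and $\|x-x_{Q\cup H}\|^2\le3\Gamma\eta^2$.*

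*Proof. Sizes.* We have $B_jr_j=O(KL^2)$ for $0\le j\le J$. Summing over passes, rounds and levels gives the row bound. Pass $t$ adds at most $B_0=O(u_t\log L)$ elements to $Q$, so $|Q|=O(K\log L)$.

It follows that $\rho|Q|=O(2^t\log L)=O(\lambda_0)$. Also, $|U_J|\le n\le ke^{\lambda_J}$, and $|U_j|\le R(B_{j+1}+ke^{\lambda_j})$ for $j<J$. Since $\rho K$ and $L$ are at most $\lambda_j$, we get $\rho|U_j|=O(e^{2\lambda_j})$, with a constant independent of $c_2$. So for large $c_2$, the conditions on $\rho|Q|$ and $\delta$ in Lemmas 3 and 4 always hold. The condition $\eta^2\le u\theta$ holds by definition.

*One pass.* Suppose that (2) holds at the start of pass $t$. Let $o_t=w([n]\setminus\Omega)$, with the weights of this pass. We claim that, except with probability $1/(25L)$, the pass ends with

$$|\{i\notin Q:x_i^2\ge\theta_t\}|\le\beta o_t+u_t/L. \tag{5}$$

Define

$$h=\sum_{j\ge1}w(U_j),\qquad \Psi=\sum_{j\ge1}j\,w(U_j),\qquad h^*=\beta o_t+\frac u{2L}.$$

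Neither $h$ nor $\Psi$ increases during the pass. Since $w_i\le\min\{1,x_i^2/\theta\}$, inequality (2) gives $h\le\Psi\le Lh\le3uL$. The levels are disjoint, so summing Lemma 4 over $j$ shows that a round decreases $\Psi$ by at least $(h-h^*/2)/324$ in expectation. If $h>h^*$, this is at least $\Psi/(648L)$. After $R$ rounds, therefore,

$$\frac u{2L}\Pr[h>h^*]\le\mathbb E\big[\Psi\cdot1_{h>h^*}\big]\le3uL\,e^{-R/(648L)},$$

and $\Pr[h>h^*]\le1/(50L)$.

Call $i\notin Q$ *heavy* if $x_i^2\ge\theta$. Heavy coordinates have weight 1, and there are at most $3u$ of them. In line 9, each bucket outputs a given heavy element of $U_0$ with probability at least $\rho/2$, conditionally on the earlier buckets. So the expected number missed is at most $3ue^{-\rho B_0/2}\le u/(100L^2)$. The number missed exceeds $u/(2L)$ with probability at most $1/(50L)$. At most $h$ heavy coordinates lie outside $U_0$, which proves the claim.

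*All passes.* Suppose that (5) held for all passes before $t$, where $0\le t\le T$. We show that (2) holds for $u_t,\theta_t$. Because the thresholds double, every $i$ satisfies

$$\min\{x_i^2,\theta_t\}\le\theta_0+\sum_{\tau<t}\theta_\tau1_{x_i^2\ge\theta_\tau},\qquad \sum_\tau\min\{\theta_\tau,x_i^4/\theta_\tau\}\le4x_i^2 .$$

The second inequality and (1) give $\sum_\tau\theta_\tau o_\tau\le4\eta^2$. Use the first inequality on $\Omega\setminus Q$ and (1) outside $\Omega$. Since $Q$ only grows,

$$\sum_{i\notin Q}\min\{x_i^2,\theta_t\}\le\eta^2+k\theta_0+\sum_{\tau<t}\theta_\tau\left(\beta o_\tau+\frac{u_\tau}L\right)\le(1+\Gamma+4\beta+\Gamma)\eta^2=3u_t\theta_t .$$

By induction and a union bound, (2) holds for $t=T$ with probability at least $0.96$. Take $H=\{i\notin Q:x_i^2\ge\theta_T\}$. Then (2) gives both $|H|\le3u_T\le3K/\ell$ and the error bound. □

## 5 Compressive Sensing Recovery

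It remains to estimate a signal supported on a known set $Q$ and $3K/\ell$ unknown coordinates. Appendix B does this with a second sparse matrix that has $O(K\log L)$ rows, and also bounds the running time. We obtain:

**Theorem 3.** *Let $\max\{k,\ell\}\le K\le n$, and let $\varepsilon\in(0,1/2]$ be a constant. There is a random matrix, depending only on $n,k,K,\varepsilon$, with $m=O(KL^6)$ rows and an expected $O(\log^3n)$ nonzeros per column, that has the following property. For every model and every $(K,\varepsilon)$-predictor for it, the matrix and the decoder above form an $(m,O(1))$-scheme. The decoder makes $O(L^4)$ calls to the predictor and otherwise runs in expected time $n\log^{O(1)}n\cdot\log(2+\|x\|/\eta)$.*

For $K>n$, the identity matrix suffices. Theorems 1 and 3 now give the characterization.

**Corollary 1.** *Let $m\ge\max\{k,\ell\}$. A model with an efficient $(m,O(1))$-scheme has an efficient $(O(m),\Omega(1))$-predictor. A model with such a predictor has an efficient $(O(mL^6),O(1))$-scheme whose matrix is sparse and independent of the model.*

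Predictors are often easy to find directly. Appendix C gives the following three.

**Corollary 2.** *The following models have efficient $(K,1/10)$-predictors, and hence efficient schemes with $O(KL^6)$ rows.*

1. *Unions of $g$ connected sets with at most $k$ vertices in total, in a graph of maximum degree $d\ge1$: $K=O(k\log(d+1)+g\ell)$.*
2. *The $p\times p$ submatrices of a square array, where $k=p^2$: $K=O(k+p\ell)$.*
3. *Graphs in $E\times\mathbb F_q$ of polynomials of degree less than $d$, where $E\subseteq\mathbb F_q$ and $|E|=k$: $K=O(k+d\ell)$.*

The first model includes tree-sparsity, and for bounded $d$ the whole decoder runs in nearly linear time for every $k$. For the second, a constant-factor head approximation applied to an adjacency matrix would approximate Densest $p$-Subgraph within a constant. This is impossible in polynomial time under the Exponential Time Hypothesis [Man17]. Under that hypothesis, predictors therefore exist for models that have no efficient head approximation.

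Finally, we examine how far Theorem 3 can be improved. A *black-box $(m,C)$-scheme* is a random matrix and a decoder with oracle access, both depending only on $n$ and $k$. They must form an $(m,C)$-scheme for $\mathbb M$ whenever the oracle is a $(2k,1/10)$-predictor for $\mathbb M$. Appendix D proves the following.

**Theorem 4.** *Let $n/k$ exceed a sufficiently large constant and let $k\ge\ell$. Consider a black-box $(m,C)$-scheme that makes at most $e^{k/20}$ oracle calls.*

*(a) We have $m=\Omega(kL/C^2)$.*

*(b) If $\max_i\|a_i\|^2\le2$ with probability at least $1/2$, then $m=\Omega(k\ell/C^2)$.*

*(c) The bound in (b) also holds if the scheme is uniform. This means that for each model and predictor, with probability $9/10$, it succeeds simultaneously for all $x$ supported in the model and all $\|e\|\le\eta$.*

Part (b) applies to every RIP matrix. Our matrix avoids it because a small random fraction of its columns have much larger norm than the rest.

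## A Sampling large coefficients

*Proof of Lemma 3.* Let $I=\operatorname{supp}(\xi)$ and $v_i=\xi_ix_i$. The distribution of $\xi_i$ gives

$$\Pr[v_i^2\ge\theta]=\rho w_i,\qquad \Pr[v_i^2\ge\theta/9]\le81\rho w_i,\qquad \mathbb E\min\{v_i^2,\theta\}\le2\rho\min\{x_i^2,\theta\}. \tag{6}$$

If $|I\cap Q|>r$, the procedure outputs $\perp$. Otherwise, it projects onto an $r$-dimensional subspace orthogonal to the columns of $G$ indexed by $I\cap Q$, chosen as a function of those columns. In an orthonormal basis, the result is

$$b=\sum_{i\notin Q}v_ig_i+f',\qquad \|f'\|\le\|f\| .$$

Given $\xi$, $f$ and the removed columns, the $g_i$ are independent $N(0,I_r)$ vectors. A coordinate $i\in I\cap U$ *passes* if

$$|\langle g_i,b\rangle|\ge\tfrac12\sqrt r\,\max\{\|b\|,\sqrt{r\theta}\}.$$

If exactly one coordinate passes, the procedure outputs it. Otherwise, it outputs $\perp$.

Put $b_{-i}=b-v_ig_i$. Call $i$ *regular* if $0.99r\le\|g_i\|^2\le1.01r$ and $|\langle g_i,b_{-i}\rangle|\le0.1\sqrt r\|b_{-i}\|$. Under the conditioning above, $g_i$ is independent of $b_{-i}$. By the chi-square and Gaussian tail bounds, $i$ is irregular with probability at most $4e^{-c_1r}$. So $I\cap U$ contains an irregular coordinate with probability at most $\delta$. This remains true after conditioning on any one $\xi_i$.

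(i) A regular $i$ satisfies $|\langle g_i,b\rangle|\le1.12r|v_i|+0.1\sqrt r\|b\|$. If it passes, then $1.12r|v_i|\ge0.4r\sqrt\theta$, so $v_i^2\ge\theta/9$. A union bound and (6) give the claim.

(ii) Condition on a value of $\xi_i$ with $v_i^2\ge\theta$, and let $V=\sum_{j\notin Q\cup\{i\}}v_j^2$. By (2) and (6), $\mathbb E\min\{V,\theta\}\le6c_0\theta$. We exclude five events:

- $|I\cap Q|>r$, which has probability at most $0.1$.
- Some coordinate in $I\cap U$ is irregular: at most $0.1$.
- $V>10^{-4}\theta$: at most $0.06$.
- $\|f\|^2>10^{-4}r\theta$: at most $0.08$.
- The previous two events do not occur, but $\|b_{-i}\|^2>r\theta/100$: at most $0.02$, since the conditional mean of $\|b_{-i}\|^2$ is at most $rV+\|f\|^2$.

With probability more than $1/2$, none of them occurs. Then $|\langle g_i,b\rangle|\ge0.98r|v_i|$ and $\max\{\|b\|,\sqrt{r\theta}\}\le1.11\sqrt r|v_i|$, so $i$ passes. Every other $j\in I\cap U$ is regular and has $v_j^2<\theta/9$, so it does not pass. Now apply the first identity in (6). □

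## B Estimation and running time

We use the following form of the main result of [BCDH10]; see also [HIS15a].

**Fact 1.** *Let $\mathbb N$ be a model whose supports have size at most $a$, and let $\tau\ge1$. Let $G$ have $m'\ge c(a+\log|\mathbb N|+\tau)$ rows and independent $N(0,1/m')$ entries, where $c$ is an absolute constant. With probability at least $1-e^{-\tau}$, the following holds for all $z$ supported in $\mathbb N$ and all $f$. We have $\|Gz\|\ge\|z\|/2$, and $j$ iterations of model-based iterative hard thresholding on $Gz+f$ return $\hat z$ with $\|z-\hat z\|\le2^{-j}\|z\|+O(\|f\|)$. Each iteration uses one exact projection and one multiplication by each of $G$ and $G^T$.*

*Proof of Theorem 3.* Let $q=O(K\log L)$, with $q\ge K$, bound $|Q|$. Assign the coordinates independently and uniformly to $D=\lceil K/(\ell\ln n)\rceil$ blocks. Measure each block by its own Gaussian matrix with $\Theta(q/D)$ rows, normalized as in Fact 1. Let $A_2$ be this block-diagonal matrix divided by $\sqrt2$. Our matrix stacks $A_1$ and an independent $A_2$, so $\mathbb E\|a_i\|^2=1$.

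Condition on the success of Theorem 2, and put $z=x_{Q\cup H}$. With probability $0.99$, every block has $O(n/D)$ coordinates, $O(q/D)$ elements of $Q$, and at most $h=\Theta(K/(\ell D))$ elements of $H$. This is trivial for $D=1$. For $D\ge2$ it follows from Chernoff bounds, because $K/(\ell D)\ge\frac12\ln n$.

In each block, take the model whose supports consist of the block's part of $Q$ and at most $h$ further coordinates. Projection onto it takes linear time. The logarithm of its size is $O(h\log(2+n\ell/K))=O(K/D)$. Since $\ln(100D)=O(q/D)$, Fact 1 holds in all blocks with probability $0.99$.

The total noise seen by the blocks is $f=\sqrt2\,(A_2(x-z)+e_2)$, where $e_2$ is the part of $e$ in the rows of $A_2$. We have $\mathbb E\|A_2(x-z)\|^2=\|x-z\|^2/2$, so $\|f\|=O(\eta)$ with probability $0.99$. Fact 1 then also gives $\|z\|=O(\|y\|+\eta)$. Run $\lceil\log_2(2+\|y\|/\eta)\rceil$ iterations in each block and sum the squared errors. This gives $\|z-\hat x\|=O(\eta)$, and hence $\|x-\hat x\|=O(\eta)$. The total failure probability is at most $0.07$.

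Every bucket has $\rho\le\ell/K$, so a column of $A_1$ has an expected $O(m_1\ell/K)=O(\ell L^6)$ nonzeros. A column of $A_2$ has $O(q/D)=O(\log^2n\log L)$ nonzeros. Both bounds are $O(\log^3n)$.

Decoding a bucket takes time $O(r^3+r^2|I|)$, where $r=O(\ell L)$. Updating the levels takes time $O(n)$ per round. There are at most $TRL=O(L^4)$ calls to the predictor. Finally, $\mathbb E\|y\|\le\|x\|+\eta$, and the time bound follows from Jensen's inequality. □

## C Predictors for three models

*Proof of Corollary 2.* Let $X$ have size $s\le2k$, with at least $0.9s$ elements in a support $\Omega$. The predictor receives $S=X\setminus\{i\}$. For any $s_0$, it may return $[n]$ whenever $s<s_0$, provided that $K\ge s_0\ell$.

1. Take $s_0=10g$. For $s\ge s_0$, return all vertices within distance $10k/s$ of $S$. There are at most $s(d+1)^{10k/s}\le ke^{K/s}$ of them. The components of $\Omega$ have closed tours of total length at most $2k$. At most $g\le0.1s$ elements of $X\cap\Omega$ are alone in their component. For the others, the distances to the next element of $X$ along the tour sum to at most $2k$. So at most $0.2s$ of these distances exceed $10k/s$, and at least $0.6s$ elements are predicted.

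2. Take $s_0=20p$. For $s\ge s_0$, select the rows and columns that contain at least $s/(20p)$ elements of $S$, and return their product. It has at most $400k\le ke^{12k/s}$ entries. At most $0.2s$ elements of $X\cap\Omega$ lie in a row or column with fewer than $s/(10p)$ elements of $X$. The others are predicted, because $s/(10p)-1\ge s/(20p)$.

3. Take $s_0=3d$. For $s\ge s_0$, delete the points of $S$ that share their first coordinate with another point of $S$. This leaves $a\ge0.8s-1$ points on the curve and $b\le0.1s$ points off it, so $a-b\ge d$. Under this condition, the Welch–Berlekamp algorithm finds the polynomial in polynomial time [WB86]. Return its graph, or $\emptyset$ if the algorithm fails. □

## D Lower bounds for black-box schemes

*Proof of Theorem 4.* Let $N$ be an integer with $e^{80}\le N\le n/k$. Put $\lambda=\ln N$ and $s=k/\lambda\ge1$. Choose disjoint sets $V_1,\dots,V_k\subseteq[n]$ of size $N$ uniformly at random, and choose $t_j\in V_j$ uniformly. The model has the single support $\Omega=\{t_1,\dots,t_k\}$.

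Call a query $S$ a *hit* if $|S|\ge s$ and $|S\cap\Omega|\ge|S|/2$. The oracle returns $\bigcup_jV_j$ if $|S|<s$, returns $\Omega$ on a hit, and returns $\emptyset$ otherwise. This is a $(2k,1/10)$-predictor. Indeed, $|S|<s$ implies $\lambda\le2k/(|S|+1)$, and if $|X\setminus\Omega|\le|X|/10$, then every element of $X\cap\Omega$ is predicted.

Give the decoder $y=A1_\Omega+g$, where

$$\eta^2=\frac k{40C^2},\qquad \sigma^2=\frac{\eta^2}{20m},\qquad g\sim N(0,\sigma^2I).$$

Treat the indices of the $k$ largest entries of its output as one more query. Since $\|g\|\le\eta$ with probability at least $0.95$, Lemma 2 shows that a hit occurs with probability at least $0.8$. Call $i$ *strong* if $\|a_i\|^2>\lambda\sigma^2/4$. We claim that

$$\Pr[\Omega\text{ contains at least }s/8\text{ strong coordinates}]\ge0.7. \tag{7}$$

Let $W$ comprise $A$, the sets $V_j$ and the decoder's coins. Define

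$$\Lambda_j=\{v\in V_j:\Pr[t_j=v\mid W,y,t_1,\dots,t_{j-1}]>N^{-1/2}\}.$$

Then $|\Lambda_j|\le\sqrt N$. Call $t_j$ *exposed* if $t_j\in\Lambda_j$.

*Most exposed coordinates are strong.* Fix $W$ and all $t_{j'}$ with $j'\ne j$, so that $\Lambda_j$ is a function of $y$. Let $p_v$ be the probability that $v\in\Lambda_j$ when the column of $t_j$ is omitted from $y$. Then $\sum_vp_v\le\sqrt N$. By Lemma 1 and Cauchy–Schwarz,

$$\Pr[t_j\text{ is exposed and not strong}]\le\frac1N\sum_{v\in V_j}\sqrt{N^{1/4}p_v}\le N^{-1/8}.$$

So the probability that at least $s/8$ of the $t_j$ are exposed and not strong is at most $8\lambda e^{-\lambda/8}\le0.05$.

*A hit needs exposed coordinates.* Simulate the decoder, answering every query as if it were not a hit, for at most $e^{k/20}+1$ queries. These queries are functions of $(W,y)$. They include the first hit of the real execution, if there is one.

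Condition on $(W,y)$ and reveal $t_1,t_2,\dots$ in order. By the definition of $\Lambda_j$, a fixed set $F$ consists entirely of unexposed elements of $\Omega$ with probability at most $N^{-|F|/2}$. Hence a simulated query $S$ with $|S|\ge s$ contains at least $|S|/4$ such elements with probability at most

$$2^{|S|}N^{-|S|/8}\le N^{-s/16}=e^{-k/16}.$$

The union bound over all queries is at most $2e^{-k/80}\le0.05$, since $k\ge\ell$ is large. Outside this event, a hit implies that at least $s/4$ coordinates are exposed. This proves (7).

(a) Let $\gamma=4\|a_i\|^2/\sigma^2$ for a uniformly random $i$. Each $t_j$ is uniform in $[n]$ and independent of $A$, so (7) gives $\Pr[\gamma>\ln N]\ge1/(12\ln N)$. The distribution of $\gamma$ does not depend on $N$. Taking $N=\lceil e^a\rceil$ for each $a\in[80,\ell-1]$, we obtain

$$\frac{3200C^2m}k\ge\mathbb E\gamma\ge\int_{80}^{\ell-1}\frac{da}{12(a+1)}=\Omega(L).$$

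(b) Take $N=\lfloor n/k\rfloor$. By (7), with positive probability some strong column has squared norm at most 2. Thus $\lambda\sigma^2<8$, which gives $m=\Omega(k\ell/C^2)$.

(c) Take the same $N$. Let $A'$ be $A$ with all columns of squared norm above $1000$ set to zero, and let $\Omega'\subseteq\Omega$ index the columns that remain. With probability at least $0.95$, we have $|\Omega\setminus\Omega'|\le k/50$. Give the decoder $A1_{\Omega'}+g=A'1_\Omega+g$. By uniformity, with probability at least $0.8$,

$$\|\hat x-1_\Omega\|^2\le\left(\sqrt{k/40}+\sqrt{k/50}\right)^2\le k/10 .$$

In that case the last query is a hit by Lemma 2. The proof of (7) now applies with strong coordinates defined by $A'$. It gives $\lambda\sigma^2<4000$, and hence $m=\Omega(k\ell/C^2)$. □
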